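\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{A Pigeonhole Proof of Convergence for Approximate Best-Response Dynamics in Random Interference Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bistritz and Leshem on channel selection in random interference games. In their model, $N$ players are placed independently and uniformly in a planar region of fixed area, each player is the destination of a bounded number of others, transmission powers are $O((\log N/N)^{\alpha/2})$ for path-loss exponent $\alpha$, and the number of players per channel is $o((N/\log N)^{\alpha/(\alpha+2)})$. The theorem states that, with probability tending to 1, approximate best-response dynamics with a non-degenerate schedule reach an approximate Nash equilibrium, and that all such equilibria give every player nearly his interference-free rate. The original proof shows that the sum-rate is a submartingale. We instead weight each pair of players by their mutual interference, truncated at a fixed level. By the pigeonhole principle, every deviating player has a permitted move that lowers the total weight within channels, and convergence follows because there are finitely many profiles. The only estimate on the random geometry is one Chernoff bound. For $\alpha>2$, the same proof allows any load that is $o(N/\log N)$.
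\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} wireless links select their channels independently, a natural rule is for each link to move to a channel on which its own rate is nearly the best available. Such Best-Response (BR) Dynamics converge in finite potential games \cite{Monderer1996}. Interference games, however, usually have no potential, since the harm that one link does to another need not be returned.

Bistritz and Leshem \cite{Bistritz2018} proved that approximate BR dynamics nevertheless converge in asymptotically almost all games of a random geometric model. A special case appeared in \cite{Bistritz2016}, and we know of no other proof. Their argument follows the sum-rate. It uses concentration bounds for the numbers of near and far players to show that a deviating player has many almost optimal channels. It then averages over these channels to show that his gain outweighs the expected loss of the others. Finally, it applies the Martingale Convergence Theorem and deduces convergence of the profile from $L^{1}$ convergence of the sum-rate.

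Our observation is that a move need not be good on average. It is enough for each deviating player to have \emph{one} permitted move that lowers a fixed function of the profile, since the random dynamics will eventually make a long run of such moves. To find this function, we weight each pair of players by the interference they would exchange on a common channel, scaled and truncated at 1. With high probability, the weights at each player sum to less than the number of channels, so some channel carries weight less than 1. That channel is almost free of interference, whereas the present channel of a deviating player carries weight at least 1. Moving there lowers the total weight within channels.

This proves the main theorem of \cite{Bistritz2018} under the hypotheses made there. It needs no count of the good channels, no estimate of the other players' rate losses and no martingale theory. The loss estimate in \cite[Appendix B]{Bistritz2018} also involves the largest interference-free rate, which the power cap alone does not bound. That quantity does not enter our proof.

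The ingredients have earlier sources. Moving a vertex to the class in which it has the least weight is the partition argument of Lov\'asz \cite{Lovasz1966}. Versions for asymmetric weights, which are the closest combinatorial antecedents of our proof, are due to Ball and Alon (see \cite{Alon2006} and \cite[Lemmas 3 and 9]{Girao2017}) and to Bang-Jensen and Halld\'orsson \cite{BangJensen2015}. These results concern the existence and construction of a good partition, rather than the moves of selfish players.

In the wireless literature, the total interference is a known potential when the gains are symmetric \cite{Babadi2010}, or when each utility is redesigned to count the interference caused as well as the interference received \cite{Nie2005}. Here the gains are asymmetric and the utilities remain the achievable rates. Scaled interference truncated at 1 is familiar from link scheduling, where it is called affectance \cite{Kesselheim2010}. The final step of our proof is the usual argument for weakly acyclic games \cite{Young1993}, and our function is a weak potential in the sense discussed in \cite{Milchtaich2026}. Our contribution is to see that, after truncation, one pigeonhole step links these tools to the selfish dynamics of \cite{Bistritz2018}.

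Section II recalls the model, and Section III gives the dynamics and the main result. The entire proof is in Section IV. Section V, which that proof does not use, bounds the convergence time by the same weights. Section VI concludes.

\section{Interference Games}

This section recalls the model of \cite[Section II]{Bistritz2018}. There is a set $\mathcal{N}$ of $N$ players and a set $\mathcal{K}$ of $K$ channels. Player $n$ transmits with power $P_{n}$ to another player $d(n)$ on a channel $a_{n}\in\mathcal{K}$ of his choice. We write $\ba=(a_{1},\dots,a_{N})$ for the strategy profile, and $(k,\ba_{-n})$ for the profile in which $a_{n}$ is replaced by $k$.

\subsection{Random Interference Game}

The locations $x_{1},\dots,x_{N}$ of the players are independent and uniform in a closed set $\mathcal{D}\subseteq\mathbb{R}^{2}$ of area $1/\lambda$. Let $r_{i,j}=|x_{i}-x_{j}|$. The gain from the transmitter of player $i$ to the receiver of player $j$ is $Gr_{i,j}^{-\alpha}$ if each lies in the other's beam, and is zero otherwise. Here $G>0$ is a constant and $\alpha>0$ is the path-loss exponent. We only use the bound
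\begin{equation}
0\leq g_{i,j}\leq Gr_{i,j}^{-\alpha},\label{eq:gain}
\end{equation}
so the beams may have any widths and orientations. We allow $g_{j,j}=\infty$ (with $\infty\cdot0=0$), so a player may completely jam his own receiver.

With noise variance $N_{0}>0$, the interference and the utility of player $n$ are
\[
I_{n}(\ba)=\sum_{m\neq n:\,a_{m}=a_{n}}g_{m,d(n)}P_{m},\qquad u_{n}(\ba)=\log_{2}\left(1+\frac{g_{n,d(n)}P_{n}}{N_{0}+I_{n}(\ba)}\right).
\]
His interference-free rate is $C_{n}=\log_{2}(1+g_{n,d(n)}P_{n}/N_{0})$, which is almost surely finite. For $s=g_{n,d(n)}P_{n}$ and finite $I=I_{n}(\ba)$, we have $C_{n}-u_{n}(\ba)=\log_{2}(1+\frac{I}{N_{0}})-\log_{2}(1+\frac{I}{N_{0}+s})$. Hence
\begin{equation}
0\leq C_{n}-u_{n}(\ba)\leq\log_{2}\left(1+\frac{I_{n}(\ba)}{N_{0}}\right),\label{eq:loss}
\end{equation}
which is also true when $I_{n}(\ba)=\infty$.

\subsection{System Model}

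The load is $l_{N}=N/K$, and the powers satisfy
\begin{equation}
0\leq P_{n}\leq P_{\max}=P_{0}\left(\frac{\log N}{N}\right)^{\frac{\alpha}{2}}\label{eq:power}
\end{equation}
for some $P_{0}>0$. As in \cite[Section II-B]{Bistritz2018}, no player is the destination of more than $S$ players. The parameters $\lambda,G,\alpha,N_{0},P_{0}$ and $S$ do not depend on $N$. Within these limits, the destinations, powers and beams may depend on the locations in any way. They stay fixed during the dynamics.

\section{Approximate Asynchronous BR Dynamics}

We now recall the dynamics of \cite[Section III]{Bistritz2018} and state the theorem.

\begin{defn}[Approximate Equilibrium]
For $\varepsilon>0$, let
\[
B_{\varepsilon}(\ba_{-n})=\left\{ k\in\mathcal{K}\,\middle|\,u_{n}(k,\ba_{-n})\geq\max_{k'\in\mathcal{K}}u_{n}(k',\ba_{-n})-\varepsilon\right\} .
\]
Player $n$ is \emph{deviating} at $\ba$ if $a_{n}\notin B_{\varepsilon}(\ba_{-n})$. A profile with no deviating player is an $\varepsilon$-pure Nash equilibrium ($\varepsilon$-PNE). The set of these profiles is denoted by $\mathcal{P}_{\varepsilon}$.
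\end{defn}

\begin{defn}[Approximate BR Dynamics]
Let $\ba_{t}$ be the profile at the start of turn $t\geq0$. One player $n$ is drawn uniformly from a set $\mathcal{N}_{t}\subseteq\mathcal{N}$, which may depend on the game and on the past. If he is deviating, he switches to a channel drawn uniformly from $B_{\varepsilon/2}(\ba_{-n,t})$. Otherwise, or if $\mathcal{N}_{t}$ is empty, the profile is unchanged. The schedule $\{\mathcal{N}_{t}\}$ is \emph{non-degenerate} if $\mathcal{N}_{t}$ contains a deviating player whenever $\ba_{t}\notin\mathcal{P}_{\varepsilon}$.
\end{defn}

Note that the dynamics never leave an $\varepsilon$-PNE. The following is \cite[Theorem 1]{Bistritz2018}, except for its last sentence, which is an extension.

\begin{thm}[Main Result]\label{thm:main}
Consider the random interference game of Section II, with uniform independent locations, powers bounded by \eqref{eq:power} and at most $S$ players per destination. Suppose that $l_{N}\geq1$ and
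\begin{equation}
l_{N}=o\left(\left(\frac{N}{\log N}\right)^{\frac{\alpha}{\alpha+2}}\right).\label{eq:load}
\end{equation}
Fix $\varepsilon,\delta>0$. With probability tending to 1 as $N\rightarrow\infty$, the game has both of the following properties.
\begin{enumerate}
\item From every initial profile and under every non-degenerate schedule, the approximate BR dynamics almost surely reach an $\varepsilon$-PNE in finitely many turns.
\item $|u_{n}(\ba^{*})-C_{n}|\leq\varepsilon+\delta$ for all $\ba^{*}\in\mathcal{P}_{\varepsilon}$ and all $n\in\mathcal{N}$.
\end{enumerate}
If $\alpha>2$, condition \eqref{eq:load} can be weakened to $l_{N}=o(N/\log N)$.
\end{thm}

\section{Truncated Interference as a Weak Potential}

We define the weights, show that they are small in total, and then apply the pigeonhole principle.

\begin{defn}[Weights]\label{def:weights}
Fix a rate tolerance $\eta>0$ and let $\tau=N_{0}(2^{\eta}-1)$. Put $w_{n,n}=0$ and, for $m\neq n$,
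\[
w_{m,n}=w_{n,m}=\min\left\{ 1,\,\frac{g_{m,d(n)}P_{m}+g_{n,d(m)}P_{n}}{\tau}\right\} .
\]
The \emph{cost} of channel $k$ for player $n$, and the largest total weight at a player, are
\[
c_{n}(k,\ba_{-n})=\sum_{m\neq n:\,a_{m}=k}w_{m,n},\qquad W=\max_{n\in\mathcal{N}}\sum_{m\in\mathcal{N}}w_{m,n}.
\]
We write $c_{n}(\ba)$ for $c_{n}(a_{n},\ba_{-n})$.
\end{defn}

The first lemma is the only place where the geometry is used.

\begin{lem}\label{lem:weight}
Under the hypotheses of Theorem \ref{thm:main}, for each fixed $\eta>0$, we have $W/K\rightarrow0$ in probability.
\end{lem}

\begin{IEEEproof}
Let $b=GP_{\max}/\tau$ and $y_{i,j}=y_{j,i}=\min\{1,br_{i,j}^{-\alpha}\}$, with $y_{j,j}=1$. Let $Y_{j}=\sum_{i}y_{i,j}$, which depends only on the locations. By \eqref{eq:gain}, $w_{m,n}\leq y_{m,d(n)}+y_{n,d(m)}$. Each player occurs as $d(m)$ at most $S$ times, so $\sum_{m}w_{m,n}\leq Y_{d(n)}+SY_{n}$. Thus
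\[
W\leq(S+1)\max_{j}Y_{j}.
\]

Given $x_{j}$, the variables $y_{i,j}$ with $i\neq j$ are independent and lie in $[0,1]$. As in \cite{Bistritz2018}, separate the distances below and above $\rho=b^{1/(\alpha+2)}$. This shows that each variable has conditional mean at most
\[
\mu=\lambda\pi\rho^{2}+b\rho^{-\alpha}=(\lambda\pi+1)\,b^{\frac{2}{\alpha+2}}=O\left(\left(\frac{\log N}{N}\right)^{\frac{\alpha}{\alpha+2}}\right).
\]
For $\alpha>2$ we may instead take $\mu=\lambda\int_{\mathbb{R}^{2}}\min\{1,b|x|^{-\alpha}\}\,dx=\frac{\lambda\pi\alpha}{\alpha-2}b^{2/\alpha}=O(\frac{\log N}{N})$. In both cases the corresponding load condition gives $N\mu=o(K)$ and $\log N=o(K)$.

Since $2^{y}\leq1+y$ on $[0,1]$, we have $E\{2^{Y_{j}}\}\leq2(1+\mu)^{N-1}\leq2e^{N\mu}$. For each fixed $\kappa>0$, Markov's inequality and the union bound now give
\[
\Pr\left(\max_{j}Y_{j}\geq\kappa K\right)\leq2Ne^{N\mu}2^{-\kappa K}=2^{-\kappa K+o(K)}\rightarrow0.
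\]
\end{IEEEproof}

The second lemma is deterministic and relates the costs to the true utilities.

\begin{lem}\label{lem:cheap}
Let $\eta\leq\varepsilon/2$. For every player $n$ and every profile $\ba$:
\begin{enumerate}
\item If $c_{n}(k,\ba_{-n})<1$, then $u_{n}(k,\ba_{-n})\geq C_{n}-\eta$ and $k\in B_{\varepsilon/2}(\ba_{-n})$.
\item If $n$ is deviating, then $c_{n}(\ba)\geq1$.
\item If $W<K$, then $c_{n}(k,\ba_{-n})<1$ for some channel $k$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
If $c_{n}(k,\ba_{-n})<1$, none of the weights in this sum is truncated, so $I_{n}(k,\ba_{-n})\leq\tau c_{n}(k,\ba_{-n})<\tau$. By \eqref{eq:loss}, channel $k$ gives a rate of at least $C_{n}-\eta$, and no channel gives more than $C_{n}$. This proves part 1. Part 2 follows by applying part 1 to $k=a_{n}$, because $B_{\varepsilon/2}\subseteq B_{\varepsilon}$. Part 3 holds because the $K$ costs of player $n$ add up to $\sum_{m}w_{m,n}\leq W<K$.
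\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Take $\eta=\min\{\varepsilon/2,\delta\}$. By Lemma \ref{lem:weight}, $W<K$ with probability tending to 1. Fix any game with $W<K$, and define
\[
\Phi(\ba)=\sum_{m<n:\,a_{m}=a_{n}}w_{m,n}.
\]
Let player $n$ be deviating at $\ba$. By Lemma \ref{lem:cheap}, he has a channel $k\in B_{\varepsilon/2}(\ba_{-n})$ with $c_{n}(k,\ba_{-n})<1\leq c_{n}(\ba)$. Since the weights are symmetric,
\[
\Phi(k,\ba_{-n})-\Phi(\ba)=c_{n}(k,\ba_{-n})-c_{n}(\ba)<0.
\]

Call a turn \emph{good} if it starts in $\mathcal{P}_{\varepsilon}$ or strictly lowers $\Phi$. Outside $\mathcal{P}_{\varepsilon}$, a non-degenerate schedule selects a deviating player with probability at least $1/N$, and he selects the channel above with probability at least $1/K$. So each turn is good with probability at least $1/(NK)$, whatever the past. Therefore, almost surely, $K^{N}$ consecutive good turns occur at some point. They cannot all lower $\Phi$, since there are only $K^{N}$ profiles. One of them thus starts in $\mathcal{P}_{\varepsilon}$, which proves part 1.

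For part 2, let $\ba^{*}\in\mathcal{P}_{\varepsilon}$ and $n\in\mathcal{N}$, and let $k$ be a channel with $c_{n}(k,\ba_{-n}^{*})<1$. By \eqref{eq:loss} and Lemma \ref{lem:cheap},
\[
C_{n}\geq u_{n}(\ba^{*})\geq u_{n}(k,\ba_{-n}^{*})-\varepsilon\geq C_{n}-\delta-\varepsilon.
\]
\end{IEEEproof}

\section{Convergence Time}

Waiting for a run of good turns proves convergence, but gives a poor bound on its duration. In \cite[Proposition 1]{Bistritz2018}, the submartingale yields expected times of at most $4\overline{C}N^{2}/\varepsilon$ for non-degenerate schedules and $4\overline{C}N/\varepsilon$ when only deviating players are scheduled, where $\overline{C}$ is the average of the $C_{n}$. The weights give bounds of the same orders in $N$, with absolute constants. Here we do average over the chosen channel, as in \cite{Bistritz2018} and in the drift analysis of decentralized graph coloring \cite{Chakrabarty2019}.

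\begin{prop}
Assume the hypotheses of Theorem \ref{thm:main}, fix $\varepsilon>0$, and let $T_{\mathrm{con}}=\min\{t\,|\,\ba_{t}\in\mathcal{P}_{\varepsilon}\}$. With probability tending to 1, the game satisfies the following for every initial profile.
\begin{enumerate}
\item Under every non-degenerate schedule, $E\{T_{\mathrm{con}}\}\leq3N^{2}$.
\item If $\mathcal{N}_{t}$ is the set of deviating players for every $t$, then $E\{T_{\mathrm{con}}\}\leq3N$.
\end{enumerate}
The expectations are over the acting players and their choices.
\end{prop}

\begin{IEEEproof}
Take $\eta=\varepsilon/2$. By Lemma \ref{lem:weight} we may assume that $W\leq K/4$. Let $\Psi(\ba)=\sum_{m}\min\{1,c_{m}(\ba)\}\in[0,N]$.

Suppose that a deviating player $n$ switches to channel $k$. His own term in $\Psi$ was 1, by Lemma \ref{lem:cheap}, and becomes at most $c_{n}(k,\ba_{-n})$. The term of each player $m$ already on channel $k$ grows by at most $w_{m,n}$, and no other term grows. Hence
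\[
\Psi(k,\ba_{-n})-\Psi(\ba)\leq-1+2c_{n}(k,\ba_{-n}).
\]
The costs of player $n$ sum to at most $K/4$, so at least $3K/4$ of them are below 1. By Lemma \ref{lem:cheap}, $|B_{\varepsilon/2}(\ba_{-n})|\geq3K/4$. His average cost over this set is therefore at most $1/3$, and the switch lowers $\Psi$ by at least $1/3$ in expectation.

Let $p_{t}$ be the probability of a switch on turn $t$. We have shown that $E\{\Psi(\ba_{t+1})\}\leq E\{\Psi(\ba_{t})\}-p_{t}/3$, and summing gives $\sum_{t\geq0}p_{t}\leq3N$. In case 1, $p_{t}\geq\Pr(T_{\mathrm{con}}>t)/N$, and in case 2, $p_{t}=\Pr(T_{\mathrm{con}}>t)$. Both claims follow from $E\{T_{\mathrm{con}}\}=\sum_{t\geq0}\Pr(T_{\mathrm{con}}>t)$.
\end{IEEEproof}

\section{Conclusion}

We have reduced both parts of the theorem of Bistritz and Leshem to the single inequality $W<K$: the truncated interference that any player can exchange with all the others is less than the number of channels. In their random model this inequality follows from a Chernoff bound. Once it holds, the pigeonhole principle gives every player an almost interference-free channel at every profile. That one channel accounts both for the quality of the equilibria and for the convergence of the dynamics.

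\begin{thebibliography}{99}

\bibitem{Monderer1996} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol. 14, pp. 124--143, 1996.

\bibitem{Bistritz2018} I. Bistritz and A. Leshem, ``Approximate best-response dynamics in random interference games,'' \emph{IEEE Transactions on Automatic Control}, vol. 63, 2018, arXiv:1706.05081.

\bibitem{Bistritz2016} I. Bistritz and A. Leshem, ``Convergence of approximate best-response dynamics in interference games,'' in \emph{Proc. 55th IEEE Conference on Decision and Control}, 2016.

\bibitem{Lovasz1966} L. Lov\'asz, ``On decomposition of graphs,'' \emph{Studia Scientiarum Mathematicarum Hungarica}, vol. 1, pp. 237--238, 1966.

\bibitem{Alon2006} N. Alon, ``Splitting digraphs,'' \emph{Combinatorics, Probability and Computing}, vol. 15, pp. 933--937, 2006.

\bibitem{Girao2017} A. Gir\~ao, T. Kittipassorn, and K. Popielarz, ``Generalised majority colourings of digraphs,'' \emph{Combinatorics, Probability and Computing}, vol. 26, pp. 850--855, 2017, arXiv:1701.03780.

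\bibitem{BangJensen2015} J. Bang-Jensen and M. M. Halld\'orsson, ``Vertex coloring edge-weighted digraphs,'' \emph{Information Processing Letters}, vol. 115, 2015.

\bibitem{Babadi2010} B. Babadi and V. Tarokh, ``GADIA: A greedy asynchronous distributed interference avoidance algorithm,'' \emph{IEEE Transactions on Information Theory}, vol. 56, no. 12, pp. 6228--6252, 2010.

\bibitem{Nie2005} N. Nie and C. Comaniciu, ``Adaptive channel allocation spectrum etiquette for cognitive radio networks,'' in \emph{Proc. IEEE DySPAN}, 2005, arXiv:cs/0602019.

\bibitem{Kesselheim2010} T. Kesselheim and B. V\"ocking, ``Distributed contention resolution in wireless networks,'' in \emph{Proc. 24th International Symposium on Distributed Computing}, 2010.

\bibitem{Young1993} H. P. Young, ``The evolution of conventions,'' \emph{Econometrica}, vol. 61, pp. 57--84, 1993.

\bibitem{Milchtaich2026} I. Milchtaich, ``Potentials and weak potentials in acyclic and weakly acyclic games,'' arXiv:2608.25966, 2026.

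\bibitem{Chakrabarty2019} D. Chakrabarty and P. de Supinski, ``On a decentralized $(\Delta+1)$-graph coloring algorithm,'' arXiv:1910.13900, 2019.

\end{thebibliography}

\end{document}
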